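# The Optimal Input of the Amplitude Constrained Gaussian Wiretap Channel in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the secrecy-capacity-achieving input of the $n$-dimensional Gaussian wiretap channel with fixed noise variances $\sigma_1^2<\sigma_2^2$ and amplitude constraint $R$. A single spherical shell is known to be optimal up to a radius $\bar R_n\sim\bar c\sqrt n$. We determine the structure of the optimal input for large $n$ when $R/\sqrt n$ tends to an arbitrary $c\in(0,\infty)$. An explicit recursion gives the exact number $K(c)$ of shells with radius of order $\sqrt n$, their limiting radii, and the exponents of their probabilities. There are no other shells, except possibly one near the origin when the recursion ends exactly at zero. We compute $\lim_{c\to\infty}K(c)/c^2$, which equals $1/(\sigma_1\sigma_2)$ when $\sigma_2^2\le3\sigma_1^2$. We show that the interval of amplitudes just above $\bar R_n$ on which a shell plus a mass at the origin is optimal has an explicit limiting length. For all large $n$, we prove a conjecture of Liu, Xu and Xu about its endpoint. Finally, for $c>\bar c$ we find the exact exponent of the rate lost by using only the outer shell.

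## I. Introduction

Consider the wiretap channel
$$\mathbf Y_i=\mathbf X+\mathbf N_i,\qquad \mathbf N_i\sim\mathcal N(\mathbf 0,\sigma_i^2\mathbf I_n),\qquad i=1,2, \tag{1}$$
where the noises are independent of the input $\mathbf X\in\mathbb R^n$ and $\|\mathbf X\|\le R$. Receiver 1 is legitimate and receiver 2 is the eavesdropper. Throughout, $0<\sigma_1<\sigma_2<\infty$ are fixed. The secrecy-capacity is
$$C_s(R,n)=\max_{P}I_s(P),\qquad I_s(P)=I(\mathbf X;\mathbf Y_1)-I(\mathbf X;\mathbf Y_2). \tag{2}$$

A *shell* is the uniform distribution on a sphere centered at the origin, possibly of radius zero. The maximizer in (2) is a finite mixture of shells. In the *low amplitude regime* it is the single shell $P_R$ of radius $R$. This paper describes what replaces that shell at larger amplitudes when $n$ is large.

### A. Literature Review

The wiretap channel is due to Wyner [3], and its Gaussian version was solved under an average-power constraint in [4]. Under an amplitude constraint, the optimal input has finitely many points when $n=1$ [5] and finitely many shells in general [6].

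Favano, Barletta and Dytso [1] characterized the largest radius $\bar R_n$ for which $P_R$ is optimal, assuming a conjecture on the sign changes of a function built from Bessel ratios. They showed that $\bar R_n/\sqrt n$ converges to an explicit constant $\bar c$. Beyond $\bar R_n$ they computed optimal inputs numerically and observed that new shells appear at the origin. They asked when a mixture of $P_R$ and a mass at the origin is optimal.

The closest later work is by Liu, Xu and Xu [2]. They proved the sign-change conjecture and showed that this mixture is optimal on an interval just above $\bar R_n$. They certified the end of the interval by computer for nine parameter pairs, and conjectured a general characterization of it. For one pair they also certified a range with two positive radii. To our knowledge, no optimal wiretap input with three or more shells has been rigorously identified.

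Without an eavesdropper, the single-shell threshold was found in [7], and later transitions in dimensions one and two were studied in [8], [9]. Those analyses count zeros by total positivity. They do not apply directly to the difference of two information densities that arises in (2).

### B. Contributions and Paper Outline

Section II defines a finite recursion that depends only on $c$, $\sigma_1$ and $\sigma_2$.

Section III states the main results. Theorem 1 shows that the recursion describes the optimal input for large $n$ whenever $R/\sqrt n\to c\in(0,\infty)$. Its first step recovers the threshold $\bar c$ of [1]. Theorem 2 locates the shell-plus-origin interval to within $o(1)$ and proves the conjecture of [2] for all large $n$. Theorem 3 gives the number and distribution of the limiting shells as $c\to\infty$.

In Section IV, Theorem 4 gives the exponent of $C_s-I_s(P_R)$ for $c>\bar c$. Sections V–VIII contain the proofs, and Section IX concludes. All statements about optimal inputs are for large $n$, and we do not estimate how large $n$ must be.

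### C. Notation

We write $s_i=\sigma_i^2$ and use natural logarithms. The standard Gaussian cdf and pdf are $\Phi$ and $\varphi$, and $x^+=\max\{x,0\}$. An isotropic input is identified with the law $\mu$ of $\|\mathbf X\|^2/n$.

## II. Preliminaries

### A. KKT Conditions

The secrecy-density of an input $P$ is
$$\Xi(\mathbf x;P)=\mathsf D(P_{\mathbf Y_1|\mathbf X=\mathbf x}\|P_{\mathbf Y_1})-\mathsf D(P_{\mathbf Y_2|\mathbf X=\mathbf x}\|P_{\mathbf Y_2}).$$
For isotropic $P$ we put $\xi_n(t)=\Xi(\mathbf x;P)/n$, where $\|\mathbf x\|^2=nt$.

**Lemma 1** ([1, Lemma 1], [2, Lemma 1]). *The maximizer in (2) is unique and isotropic. An input $P$ is optimal if and only if $\Xi(\cdot;P)$ attains its maximum over the ball at every point of the support of $P$. For any two inputs,*
$$I_s(P')-I_s(P)\le\int\Xi(\cdot;P)\,d(P'-P). \tag{3}$$

### B. Limiting Divergences

Let
$$\Psi(z)=\tfrac12\Big(\sqrt{1+4z}-1-\log\tfrac{1+\sqrt{1+4z}}2\Big),\qquad \Psi'(z)=\frac1{1+\sqrt{1+4z}},$$
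so that $4z\Psi'^2+2\Psi'=1$. Define
$$D_i(t,a)=\frac{a+t}{2s_i}-\Psi\Big(\frac{a(t+s_i)}{s_i^2}\Big),\qquad J_i(t,a)=D_i(t,a)-\frac12\log\Big(1+\frac t{s_i}\Big), \tag{4}$$
$$p_i(t,a)=-\partial_tJ_i(t,a),\qquad \gamma(t)=\frac12\log\frac{1+t/s_1}{1+t/s_2}. \tag{5}$$
The function $\gamma$ is strictly increasing and concave. The next two lemmas are proved in the Appendix.

**Lemma 2.** *Let $t,a,a'\ge0$ and $k_i(u,v)=\big(2s_i\sqrt{s_i^2+4v(u+s_i)}\big)^{-1}$. Then*
$$p_i(t,a)=\int_t^ak_i(t,v)\,dv,\qquad J_i(t,a)=\int_t^a\!\!\int_u^ak_i(u,v)\,dv\,du. \tag{6}$$
*In particular, $J_i(a,a)=0$, $J_1(t,a)>J_2(t,a)>0$ for $t\ne a$, and $J_i(\cdot,a)$ decreases on $[0,a]$. Moreover, $t\mapsto D_1(t,a)-D_2(t,a')$ has positive second derivative at each of its critical points.*

### C. The Shell Recursion

**Definition 1.** Given $c>0$, put $A=c^2$, $E(t)=\gamma(A)-\gamma(t)$, $a_0=A$ and $\alpha_0=0$. Given $(a_l,\alpha_l)$ for $l\le j$, let
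$$U_j(t)=\alpha_j+J_1(t,a_j),\qquad V_j(t)=\min_{0\le l\le j}\{\alpha_l+J_2(t,a_l)\},\qquad g_j=U_j-V_j-E. \tag{7}$$
If $g_j(0)>0$, let $a_{j+1}$ be the zero of $g_j$ in $(0,a_j)$, and let $\alpha_{j+1}=U_j(a_{j+1})$. Otherwise stop and set $K=K(c)=j+1$. We call $c$ *critical* if $g_{K-1}(0)=0$.

The minimum in $V_j$ gives the recursion memory. The shell that dominates the eavesdropper's output density may lie several steps further out than the one that dominates at the legitimate receiver.

**Lemma 3.** *The recursion is well defined and stops after finitely many steps. On $[0,a_j)$, either $g_j$ is negative, or it has a single zero $t$, is positive to the left of $t$, and is negative to the right. In the second case, for every $l$ attaining $V_j(t)$,*
$$0<\gamma'(t)+p_2(t,a_l)<p_1(t,a_j),\qquad\text{and}\qquad a_j-t\ge2s_1^2\gamma'(A). \tag{8}$$

### D. The First Two Thresholds

Write $f(A)=g_0(0)=J_1(0,A)-J_2(0,A)-\gamma(A)$. Differentiating with respect to the noise variance gives
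$$\frac{2f(A)}A=\int_{s_1}^{s_2}\left[\frac{A}{\big(\sqrt s/2+\sqrt{s/4+A}\big)^2}+\frac A{A+s}-1\right]\frac{ds}{s^2}. \tag{9}$$
This is the integral in [1, Thm. 3]. The bracket increases from $-1$ to $1$ with positive derivative in $A$. Hence $f$ has the unique positive zero $\bar c^2$, and $f'(\bar c^2)>0$. Thus $K(c)=1$ exactly when $c\le\bar c$, and $\bar c$ is critical.

We use the following facts from [2, Thm. 2 and Sec. VI]. The shell $P_R$ is optimal if and only if $R\le\bar R_n$. For $R>\bar R_n$ there is a unique best mixture $P_R^{\rm mix}$ of $P_R$ and a mass at the origin. Both its weights are positive, and it satisfies $\xi_n(0)=\xi_n(R^2/n)$. Define
$$\hat R_n=\sup\{R':P_R^{\rm mix}\text{ is optimal for all }R\in(\bar R_n,R']\},$$
$$R_n^{\rm e}=\inf\{R>\bar R_n:\ \xi_n'(0)>0\text{ for }P_R^{\rm mix}\}.$$
Then $\bar R_n<\hat R_n\le R_n^{\rm e}$. Conjecture 1 of [2] states that $\hat R_n=R_n^{\rm e}$ for every $n$.

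## III. Main Results

### A. Characterizing the Optimal Input

**Theorem 1.** *Let $R_n/\sqrt n\to c\in(0,\infty)$, and let $K,a_j,\alpha_j$ be as in Definition 1. For all large $n$, the optimal input contains shells with radii $R_n=\rho_{n,0}>\dots>\rho_{n,K-1}$ and probabilities $\lambda_{n,j}$ such that*
$$\frac{\rho_{n,j}^2}{n}\to a_j,\qquad-\frac1n\log\lambda_{n,j}\to\alpha_j,\qquad 0\le j<K.$$
*If $c$ is not critical, these are all of its shells. If $c$ is critical, there is at most one more, with radius $o(\sqrt n)$ and probability at most $e^{-nU_{K-1}(0)+o(n)}$.*

*Remark 1.* By the sign pattern in Lemma 3, each $a_j$ persists and moves continuously when $c$ is perturbed. By (8), if $a_j$ is close to zero then $g_j$ has no zero in $[0,a_j)$. So $K(c)$ can change only at a critical value, by one, through a shell at the origin. This agrees with the numerical observation of [1]. Since $K(c)\to\infty$ by Theorem 3, every positive integer is the exact number of shells, for large $n$, on some open interval of values of $c$.

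### B. The Shell-Plus-Origin Regime

Put
$$p=p_1(0,\bar c^2),\qquad\beta=p-p_2(0,\bar c^2)-\gamma'(0),\qquad b=2\bar cf'(\bar c^2).$$
By (8), $0<\beta<p$. Define
$$\zeta=\Phi^{-1}(\beta/p),\qquad w=\frac{\sqrt2\,s_1p}{b}\big(\zeta\Phi(\zeta)+\varphi(\zeta)\big)>0. \tag{10}$$

**Theorem 2.**

1. *As $n\to\infty$, $\bar R_n=\bar c\sqrt n+o(1)$ and $\hat R_n=\bar c\sqrt n+w+o(1)$.*
2. *If $R_n-\bar c\sqrt n\to\omega\in(w,\infty)$, then for large $n$ the optimal input has exactly two shells. The squared radius of the inner one is $(1+o(1))\,b(\omega-w)\sqrt n/\beta$.*
3. *There is $n_0(\sigma_1,\sigma_2)$ such that $\hat R_n=R_n^{\rm e}$ for all $n\ge n_0$.*

For $\sigma_1^2=1$, formula (10) gives $w\approx0.19$ when $\sigma_2^2=1.5$ and $w\approx0.24$ when $\sigma_2^2=10$.

### C. Large $c$ Asymptotics

**Theorem 3.** *Let*
$$\kappa=\max_{m=1,2,\dots}\Big(\frac m{\sigma_1^2}-\frac{m^2}{\sigma_2^2}\Big),\qquad\Lambda=\sqrt{\frac\kappa{\sigma_2^2-\sigma_1^2}}.$$
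*For every $x\in[0,1)$, the recursion of Definition 1 satisfies*
$$\lim_{c\to\infty}\frac{\#\{j:a_j\ge xc^2\}}{c^2}=\Lambda\sqrt{1-x}. \tag{11}$$
*In particular, $K(c)\sim\Lambda c^2$.*

Thus the number of shells is asymptotic to $\Lambda R^2/n$ when first $n\to\infty$ and then $R/\sqrt n\to\infty$. The maximizing $m$ is an integer nearest to $\sigma_2^2/(2\sigma_1^2)$. So $\Lambda=1/(\sigma_1\sigma_2)$ for $\sigma_2^2\le3\sigma_1^2$, and the formula changes at the variance ratios $3,5,7,\dots$

## IV. Secrecy-Capacity Beyond the Low Amplitude Regime

The rate $I_s(P_R)$ is the explicit integral in [1, Thm. 5], and it equals $C_s$ for $R\le\bar R_n$. For $c>\bar c$ that integral remains accurate up to an exponentially small error.

**Theorem 4.** *If $R_n/\sqrt n\to c\in(\bar c,\infty)$, then, with $\alpha_1=J_1(a_1,c^2)>0$,*
$$C_s(R_n,n)=I_s(P_{R_n})+e^{-n\alpha_1+o(n)}.$$

## V. Proof of Theorem 1

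We first solve the KKT conditions on the exponential scale. This confines the support to small neighborhoods of finitely many points. We then show that each neighborhood holds at most one shell.

### A. Radial Form of the Secrecy-Density

Let $W_1$ be the first coordinate of a uniform point on the unit sphere of $\mathbb R^n$, and put $\psi_n(z)=\frac1n\log\mathbb E\,e^{n\sqrt zW_1}$. The following bounds are proved in the Appendix.

**Lemma 4.** *For $n\ge2$ and $z\ge0$,*
$$0<\psi_n'\le\tfrac12,\qquad|\psi_n''|\le\tfrac12,\qquad0\le\psi_n'-\Psi'\le\frac zn,\qquad2\Psi'^2\le(z\psi_n')'\le\tfrac12 .$$

Let $\mu_n$ be any probability measures on $[0,A_n]$, where $A_n\to A>0$. For $u\ge-s_i$ put
$$d_i(u,a)=\frac{a+u}{2s_i}-\psi_n\Big(\frac{a(u+s_i)}{s_i^2}\Big),\qquad\ell_i(u)=-\frac1n\log\int e^{-nd_i(u,a)}d\mu_n(a).$$
The density of $\mathbf Y_i$ at a point with $\|\mathbf y\|^2=n(u+s_i)$ is $(2\pi es_i)^{-n/2}e^{-n\ell_i(u)}$.

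The *posterior at $u$* is the probability measure proportional to $e^{-nd_i(u,a)}d\mu_n(a)$. The derivative $\ell_i'(u)$ is the posterior mean of $\partial_ud_i$, so it is bounded uniformly in $u$ and $n$. By Lemma 4, $d_i$ and $\partial_ud_i$ differ from $D_i$ and $\partial_tD_i$ by $O(1/n)$ on bounded sets.

For $\|\mathbf x\|^2=nt$, let $T_i=\|\mathbf x+\mathbf N_i\|^2/n-s_i$. Define $\tilde T_i$ by the same formula with $\mathbf x$ and $\mathbf N_i$ in $\mathbb R^{n+2}$. Then
$$\xi_n(t)=\mathbb E\,\ell_1(T_1)-\mathbb E\,\ell_2(T_2),\qquad\xi_n'(t)=\mathbb E\,\ell_1'(\tilde T_1)-\mathbb E\,\ell_2'(\tilde T_2). \tag{12}$$
The second formula is the noncentral chi-square identity $\frac d{dt}\mathbb E\,h(T_i)=\mathbb E\,h'(\tilde T_i)$ of [1, App. B] and [2, Lemma 2].

We have $\mathbb E\,T_i=t$. For $T=T_i$ or $\tilde T_i$, and $t=t_n\to t_*$,
$$\mathbb E(T-t)^4=O(n^{-2}),\qquad\sqrt n\,(T-t)\Rightarrow\mathcal N(0,4t_*s_i+2s_i^2). \tag{13}$$

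**Lemma 5.** *Every subsequence of $(\mu_n)$ has a further subsequence that satisfies a large deviation principle with speed $n$. Its rate function $\alpha$ is lower semicontinuous, has minimum zero, and is infinite outside $[0,A]$. Put*
$$M_i(t)=\min_a\{\alpha(a)+J_i(t,a)\},$$
*and let $\mathcal M_i(t)$ be the set of minimizers. Along this subsequence:*

*(a) $\xi_n\to\xi:=\gamma+M_1-M_2$ uniformly on bounded subsets of $[0,\infty)$.*

*(b) If $u_n\to t\ge0$, the posterior of receiver $i$ at $u_n$ gives mass $1-o(1)$ to every neighborhood of $\mathcal M_i(t)$.*

*(c) If $\alpha(A)=0$ and $t_n\to A$, then $\xi_n'(t_n)\to\gamma'(A)>0$.*

*Proof.* The subsequence exists because the measures live on a compact interval [10, Lemma 4.1.23]. Varadhan's lemma [10, Thm. 4.3.1] gives $\ell_i(u)\to\min_a\{\alpha(a)+D_i(u,a)\}$. The $\ell_i$ are uniformly Lipschitz, so the convergence is locally uniform, and (a) follows from (12) and (13).

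For (b), apply the large deviation upper bound on the complement of an open neighborhood of $\mathcal M_i(t)$, where the minimum is strictly larger. In (c), both sets of minimizers are $\{A\}$ and $p_i(A,A)=0$. The claim then follows from (b), (12) and (13). ∎

### B. Solving the Limiting KKT Conditions

Now let $A_n=R_n^2/n$ and let $\mu_n$ be optimal. Work along a subsequence as in Lemma 5, and call $a$ an *atom* if $\alpha(a)<\infty$. By Lemmas 1 and 5(a), $\xi$ attains its maximum over $[0,A]$ at every limit of support points, and in particular at every atom.

If $\alpha(a)=0$ then $\xi(a)=\gamma(a)$, whereas $\xi(A)\ge\gamma(A)$ because $M_1\ge M_2$. Hence $\alpha(A)=0$, the maximum is $\gamma(A)$, and
$$M_1-M_2\le E\ \text{ on }[0,A],\quad\text{with equality at every atom.} \tag{14}$$
Every atom satisfies $E(a)\le M_1(a)\le J_1(a,A)=O((A-a)^2)$. So the atoms other than $A$ are bounded away from $A$, and $E$ has a positive lower bound on them.

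*Step 1: inner mass is not seen further out.* We claim that
$$\alpha(a)\ge M_2(t)+E(t)\qquad\text{for }a\le t<A. \tag{15}$$
It suffices to treat a minimizer $a$ of $\alpha$ on $[0,t]$, and we may assume it is an atom. For $a'\in\mathcal M_2(a)$,
$$\alpha(a)\ge M_1(a)=M_2(a)+E(a)>\alpha(a'),$$
so $a'>t$. Since $J_2(\cdot,a')$ decreases on $[0,a']$, we get $M_2(t)\le M_2(a)$. Also $E(t)\le E(a)$, and (15) follows. Together with (14), this gives
$$\mathcal M_1(t)\subset[t,A],\qquad\mathcal M_2(t)\subset(t,A]\qquad(t<A). \tag{16}$$

*Step 2: the next gap is empty.* Assume that the atoms in $[a_j,A]$ are exactly $a_0,\dots,a_j$, with $\alpha(a_l)=\alpha_l$. This holds for $j=0$. By Lemma 3, $\mathcal I=\{t\in[0,a_j):g_j(t)<0\}$ is an interval with right endpoint $a_j$.

Suppose that $a\in\mathcal I$ is an atom. Then
$$M_2(a)=M_1(a)-E(a)\le U_j(a)-E(a)<V_j(a).$$
By (16), $M_2(a)$ is attained at an atom $a'\in(a,a_j)\subset\mathcal I$, and $\alpha(a')\le M_2(a)\le\alpha(a)-E(a)$. Iterating makes $\alpha$ negative, which is impossible. So $\mathcal I$ contains no atom.

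The difference $U_{l-1}-U_l$ vanishes at $a_l$ and is strictly decreasing by (6). Hence $U_j<U_l$ on $[0,a_j)$ for all $l<j$. By (16),
$$M_1=U_j,\qquad M_2=V_j,\qquad\xi-\gamma(A)=g_j<0\qquad\text{on }\mathcal I.$$
If $g_j$ has a zero $t_*\in[0,a_j)$, then continuity and (16) give
$$\alpha(t_*)\ge M_1(t_*)=U_j(t_*),\quad\mathcal M_1(t_*)\subset\{t_*,a_j\},\quad\mathcal M_2(t_*)=\{a_l:l\text{ attains }V_j(t_*)\}. \tag{17}$$

*Step 3: the next atom is present.* Suppose that $t_*=a_{j+1}>0$ and $\alpha(t_*)>U_j(t_*)$. Note that $U_j(t_*)=V_j(t_*)+E(t_*)>V_j(t_*)$. By lower semicontinuity, for $t$ slightly below $t_*$ the minimum of $\alpha$ on $[t,t_*]$ exceeds both $U_j(t)$ and $V_j(t)$. Then (16) gives $M_1(t)-M_2(t)-E(t)=g_j(t)>0$, contradicting (14). So $\alpha(a_{j+1})=\alpha_{j+1}$, which completes the induction.

We conclude that the maximizers of $\xi$ on $[0,A]$ are $a_0,\dots,a_{K-1}$, together with $0$ if $c$ is critical. In that case $\alpha(0)\ge U_{K-1}(0)$.

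### C. One Shell per Limit Point

The next lemma holds for any sequence as in Lemma 5, optimal or not. Its function $G_n$ is the analogue, for a general input, of the function $G$ introduced in [1] for a single shell.

**Lemma 6.** *Let $0\le t_*<a$. Suppose that $\mathcal M_1(t_*)\subset\{t_*,a\}$ and that*
$$0<\gamma'(t_*)+p_2(t_*,a')<p_1(t_*,a)\qquad\text{for all }a'\in\mathcal M_2(t_*).$$
*If $\tau_n\to t_*$ and $\xi_n'(\tau_n)=0$, then $\xi_n''(\tau_n)<0$ for all large $n$.*

*Proof.* Realize the second noise in $\mathbb R^{n+2}$ as the first plus independent Gaussian noise. Then (12) becomes
$$\xi_n'(t)=\mathbb E\,G_n(\tilde T_1),\qquad G_n(u)=\ell_1'(u)-\mathbb E[\ell_2'(\tilde T_2)\mid\tilde T_1=u].$$
The function $G_n$ is uniformly bounded and does not depend on $t$.

Put $p_*=p_1(t_*,a)$ and $\mathcal I_n=[\tau_n-n^{-1/4},\tau_n+n^{-1/4}]$. Let $\pi_0(u)$ and $\pi_1(u)$ be the posterior masses, at receiver 1, of small fixed neighborhoods of $t_*$ and $a$. Given $\tilde T_1=u\in\mathcal I_n$, the variable $\tilde T_2$ tends to $t_*$ in probability, uniformly in $u$. Lemma 5(b) and the hypothesis therefore give an $\epsilon>0$ such that, uniformly on $\mathcal I_n$ for large $n$,
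$$\pi_0+\pi_1=1-o(1),\qquad2\epsilon\le G_n+p_*\pi_1\le p_*-2\epsilon.$$

The derivative of $\log(\pi_1/\pi_0)$ is $n$ times the difference of the conditional posterior means of $\partial_ud_1$ on the two neighborhoods. If the neighborhoods are small, it is at least $np_*/2$ on $\mathcal I_n$. Hence there are $u_n\in\mathcal I_n$ and a constant $L$ such that
$$G_n(u)\operatorname{sgn}(u-u_n)\le-\epsilon\qquad\text{for }u\in\mathcal I_n,\ |u-u_n|\ge L/n. \tag{18}$$
Here $u_n$ is the point where $\pi_0=\pi_1$. If there is no such point, including when one neighborhood has no mass, it is the appropriate endpoint of $\mathcal I_n$.

Let $m=n+2$ and $z=n^2t(u+s_1)/(m^2s_1^2)$. The density of $\tilde T_1$ at $u$ depends on $t$ only through the factor $\exp\{-nt/(2s_1)+m\psi_m(z)\}$. Its logarithmic derivative in $t$ is
$$-\frac n{2s_1}+\frac{n^2}{ms_1^2}\varrho(u),\qquad\varrho(u)=(u+s_1)\psi_m'(z).$$
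At $t=\tau_n$ we have $\mathbb E\,G_n(\tilde T_1)=0$, and so
$$\xi_n''(\tau_n)=\frac{n^2}{ms_1^2}\,\mathbb E\big[G_n(\tilde T_1)\big(\varrho(\tilde T_1)-\varrho(u_n)\big)\big].$$

By Lemma 4, $0<\varrho'\le1/2$ everywhere, and $\varrho'\ge\epsilon'$ on $\mathcal I_n$ for some constant $\epsilon'>0$. The event $|\tilde T_1-u_n|<L/n$ contributes $O(1/n)$ to the expectation. So does the event $\tilde T_1\notin\mathcal I_n$, by the moment bound in (13). By (18), the expectation is therefore at most
$$-\epsilon\epsilon'\,\mathbb E|\tilde T_1-u_n|+O(1/n).$$
The limit law in (13) is nondegenerate, so $\liminf\sqrt n\,\mathbb E|\tilde T_1-u_n|>0$. The expectation is thus negative for large $n$. ∎

We can now finish the proof of Theorem 1. By Section V-B, the support of $\mu_n$ accumulates only at the $a_j$, and at $0$ if $c$ is critical. A small neighborhood of $a_j$ has mass $e^{-n\alpha_j+o(n)}$. In the critical case, a small neighborhood of $0$ has mass at most $e^{-nU_{K-1}(0)+o(n)}$.

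By Lemma 5(c), the only support point near $A$ is $A_n$. At every other accumulation point $t_*$, the hypotheses of Lemma 6 hold by (17) and (8). Suppose there were two support points tending to $t_*$. Both maximize $\xi_n$, so between them lies a local minimum $\tau_n$, where $\xi_n'=0$ and $\xi_n''\ge0$. This contradicts Lemma 6.

The conclusions thus hold along a further subsequence of every subsequence, and therefore along the whole sequence. ∎

## VI. Proof of Theorem 2

### A. The Transition Window

Let $R_n-\bar c\sqrt n\to\omega\in\mathbb R$ and $A=\bar c^2$. By Theorem 1, the optimal input is
$$\mu_n=(1-\lambda_n)\delta_{A_n}+\lambda_n\delta_{t_n},\qquad t_n\to0,\qquad0\le\lambda_n\le e^{-nJ_1(0,A)+o(n)}.$$
If $\lambda_n=0$, we take $t_n=0$ and $h_i=-\infty$ below. Put
$$h_i(u)=d_i(u,A_n)-d_i(u,t_n)+\frac1n\log\frac{\lambda_n}{1-\lambda_n}.$$
Then
$$\ell_i=d_i(\cdot,A_n)-h_i^++O(1/n),\qquad\ell_i'=\partial_ud_i(\cdot,A_n)-\frac{h_i'}{1+e^{-nh_i}}. \tag{19}$$

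By Lemma 4, the first two $u$-derivatives of $d_i$ and $h_i$ are uniformly bounded. Hence $\mathbb E\,d_i(T_i,A_n)=D_i(t,A_n)+O(1/n)$ for bounded $t$. The bound on $\lambda_n$ shows that $h_2(t_n)$, $h_1(A_n)$ and $h_2(A_n)$ are eventually below a negative constant. In these three cases $\mathbb E\,h_i^+(T_i)=O(1/n)$ by (13).

In the remaining case, $h_1'(t_n)\to-p$. So at $t=t_n$, for $T=T_1$ or $\tilde T_1$,
$$\sqrt n\,\big(h_1(T)-h_1(t_n)\big)\Rightarrow\mathcal N(0,v^2),\qquad v=\sqrt2\,s_1p,$$
with bounded second moments. Pass to a subsequence on which $\sqrt n\,h_1(t_n)/v\to y\in[-\infty,\infty]$. Since $g_0'(0)=-\beta$, (12) and (19) give
$$\xi_n'(t_n)\to-\beta+p\,\Phi(y).$$
If $\lambda_n>0$, the KKT conditions require $\xi_n'(t_n)\le0$, with equality when $t_n>0$. Thus $y\le\zeta$ always, and $y=\zeta$ if $t_n>0$ along the subsequence.

Let $H(y)=y\Phi(y)+\varphi(y)=\mathbb E(y+Z)^+$, where $Z$ is standard Gaussian and $H(-\infty)=0$. The function $H$ is increasing, and $vH(\zeta)=bw$. Since $\sqrt nf(A_n)\to b\omega$, (12) and (19) give
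$$\sqrt n\big(\xi_n(t_n)-\xi_n(A_n)\big)=b\omega-(\beta+o(1))\sqrt n\,t_n-vH(y)+o(1). \tag{20}$$
The left side is zero if $\lambda_n>0$ and nonpositive if $\lambda_n=0$. Along a subsequence on which the type of the input is constant, (20) yields the following.

- If the input is a single shell, then $\omega\le0$.
- If it is a shell plus the origin, then $b\omega=vH(y)$, so $0\le\omega\le w$.
- If it has two positive radii, then $\beta\sqrt n\,t_n\to b(\omega-w)$, so $\omega\ge w$.

Part 2 follows, because the inner squared radius is $nt_n$. Taking $\omega=\pm\epsilon$ shows that $\bar R_n=\bar c\sqrt n+o(1)$.

By compactness, for large $n$ no $R\in(\bar R_n,\bar c\sqrt n+w-\epsilon]$ gives two positive radii, so $P_R^{\rm mix}$ is optimal on this whole interval. It is not optimal at $\bar c\sqrt n+w+\epsilon$. This proves Part 1.

### B. The Endpoint Condition

Suppose that $\hat R_n<R_n^{\rm e}$ for infinitely many $n$. For these $n$, choose $R_n\in[\hat R_n,\min\{R_n^{\rm e},\hat R_n+1\})$ at which $P_{R_n}^{\rm mix}$ is not optimal. By Part 1, $A_n\to A=\bar c^2$. For this mixture, $\xi_n(0)=\xi_n(A_n)$ and $\xi_n'(0)\le0$.

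Apply Lemma 5 to the mixtures. The rate function is infinite outside $\{0,A\}$. Since $\xi(0)=\xi(A)\ge\gamma(A)>0$, we have $\alpha(0)>0$, and hence $\alpha(A)=0$. Therefore
$$\min\{\alpha(0),J_1(0,A)\}-\min\{\alpha(0),J_2(0,A)\}=\gamma(A)=J_1(0,A)-J_2(0,A),$$
which forces $\alpha(0)\ge J_1(0,A)$. It follows that $\xi-\gamma(A)=g_0<0$ on $(0,A)$ and that $\mathcal M_2(0)=\{A\}$. By (8), Lemma 6 applies with $t_*=0$ and $a=A$.

As the mixture is not optimal, $\xi_n$ has an interior maximizer $t_n$ with $\xi_n(t_n)>\xi_n(0)$. By Lemma 5(a) and (c), $t_n\to0$. The point $\tau_n=\inf\{t\ge0:\xi_n'(t)>0\}$ lies in $[0,t_n]$ and satisfies $\xi_n'(\tau_n)=0$ and $\xi_n''(\tau_n)\ge0$. This contradicts Lemma 6. ∎

## VII. Proof of Theorem 3

Let $A=c^2\to\infty$. In this section we write $r_j=\sqrt{a_j}$, $\delta_j=r_{j-1}-r_j$, $E_j=E(a_j)$ and $q(y)=y/s_1-y^2/s_2$. The recursion says that
$$F(l,j):=\sum_{m=l+1}^jJ_1(a_m,a_{m-1})-J_2(a_j,a_l)\le E_j\qquad(0\le l\le j). \tag{21}$$
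For $j\ge1$, equality holds for some $l<j$, which we call a *parent* of $j$.

Fix $x\in(0,1)$ and let $N(x)=\#\{j:a_j\ge xA\}$. In Subsections A and B, all radii lie in $[\sqrt{xA}/2,\sqrt A]$ and constants may depend on $x$. In terms of radii, the kernel in (6) becomes
$$4uv\,k_i(u^2,v^2)=\frac1{s_i}\Big(1+\frac{s_i}{u^2}+\frac{s_i^2}{4u^2v^2}\Big)^{-1/2}.$$
Averaging it over a triangle gives
$$J_i(r^2,r'^2)=\frac{(r'-r)^2}{2s_i}\chi_i(r,r'),\qquad\chi_i=1+O(A^{-1}),\qquad\nabla\chi_i=O(A^{-3/2}). \tag{22}$$

The slope $\eta(r)=-\frac d{dr}E(r^2)\sim(s_2-s_1)/r^3$ has exact order $A^{-3/2}$. Hence $2E(r^2)\sim(s_2-s_1)(r^{-2}-A^{-1})$ uniformly, and for $x<x'\le1$,
$$\int_{\sqrt{xA}}^{\sqrt{x'A}}\sqrt{\frac\kappa{2E(r^2)}}\,dr=\Lambda A\big(\sqrt{1-x}-\sqrt{1-x'}+o(1)\big). \tag{23}$$

### A. Lower Bound on the Count

Suppose that $a_{j-1}\ge xA$. We have $g_{j-1}(t)\ge J_1(t,a_{j-1})-J_2(t,a_{j-1})-E(t)$. Since $E=O(1/A)$, this is positive at $\sqrt t=r_{j-1}-LA^{-1/2}$ for a large constant $L$. By Lemma 3, the recursion continues and $\delta_j=O(A^{-1/2})$.

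Choose $m$ with $q(m)=\kappa$. By (21), (22) and the Cauchy–Schwarz inequality,
$$2E_j\ge2F(j-m,j)\ge(\kappa-o(1))\Big(\frac{r_{j-m}-r_j}m\Big)^2.$$
For fixed $x'<1$, the function $E$ varies by a factor $1+o(1)$ over any $m$ consecutive steps within $[xA,x'A]$. These steps therefore contribute at most $m+o(1)$ to the integral (23). The leftover pieces at the two ends contribute $O(1)$. Letting $x'\uparrow1$ gives $\liminf N(x)/A\ge\Lambda\sqrt{1-x}$.

### B. Upper Bound on the Count

Fix $\epsilon\in(0,1)$ and put $\kappa_\epsilon=\kappa(1+2\epsilon)/(1-\epsilon)$. We claim that for large $A$, and all $j\ge1$ with $a_j\ge xA$,
$$\delta_j^2\ge\frac{2E_j}{\kappa_\epsilon}\min\{1,(A^{5/2}E_j)^\epsilon\}. \tag{24}$$

For any such $j$, let $l$ be a parent, and write $\delta=\delta_j$, $S=r_l-r_j$ and $\eta=\eta(r_j)$. By (21),
$$F(l,j)-F(l,j-1)\ge E_j-E_{j-1}\sim\eta\delta.$$
The difference $J_2(a_j,a_l)-J_2(a_{j-1},a_l)$ is the integral of the kernel over a trapezoid of area $\delta(S-\delta/2)$. So $\delta/(2s_1)\ge(1-o(1))\big(\eta+(S-\delta/2)/s_2\big)$, and consequently
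$$\eta=O(\delta),\qquad S=O(\delta),\qquad\frac\delta{s_1}-\frac S{s_2}\ge\big(\tfrac12q(1)-o(1)\big)\delta. \tag{25}$$

Suppose that (24) fails along a sequence $A\to\infty$, and let $j$ be the first index at which it fails.

*Step 1: the preceding steps are almost as long as $\delta$.* We have $E_j-E_l\sim\eta S=O(\eta\delta)$. If $E_j\ge A^{-11/4}$, then $\eta\delta/E_j=O(\eta/\sqrt{E_j})=O(A^{-1/8})$. Otherwise $\eta\delta/E_j=O(\delta^2/E_j)=O(A^{-\epsilon/4})$. In both cases $E_l\sim E_j$, and so $l\ge1$. Since (24) holds at all earlier indices,
$$\frac{\delta_m}\delta\ge\Big(\frac{E_l}{E_j}\Big)^{(1+\epsilon)/2}=1-(1+\epsilon+o(1))\frac{\eta S}{2E_j}=1-o(1)\qquad(l\le m<j). \tag{26}$$

*Step 2: shift the block by one index.* By (21), $F(l,j)-F(l-1,j-1)\ge(1-o(1))\eta\delta$. The shifted block has length $S+\delta_l-\delta$. The values of $\chi_i$ for the two blocks differ by $O(A^{-2})$, which contributes $O(\delta^2A^{-2})=o(\eta\delta)$. So (22) gives
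$$(\delta-\delta_l)\Big[\frac\delta{s_1}-\frac S{s_2}+\frac{q(1)}2(\delta_l-\delta)+O\Big(\frac{\delta+\delta_l}A\Big)\Big]\ge(1-o(1))\eta\delta.$$
The bracket is positive by (25) and (26). Hence $\delta_l<\delta$, so $\delta_l\sim\delta$, and the bracket is asymptotic to $\delta/s_1-S/s_2$. Bounding $\delta-\delta_l$ by (26) yields
$$\frac{2E_j}{\delta^2}\le(1+\epsilon+o(1))\,q(S/\delta). \tag{27}$$

*Step 3: the block has an integer number of steps.* By (25) and (26), we may pass to a subsequence on which $k=j-l$ is constant and $S/\delta\to y\ge k$. Equality in (21) and the Cauchy–Schwarz inequality give
$$\liminf\frac{2E_j}{\delta^2}\ge\frac{y^2}{ks_1}-\frac{y^2}{s_2}\ge q(y)+\frac{y-k}{s_1}.$$
Comparing with (27), we find $(y-k)/s_1\le\epsilon q(y)$. Therefore
$$q(y)\le q(k)+\frac{y-k}{s_1}\le\kappa+\epsilon q(y).$$
Now (27) gives $\limsup2E_j/\delta^2\le\kappa(1+\epsilon)/(1-\epsilon)<\kappa_\epsilon$. This contradicts the failure of (24), and the claim is proved.

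The radii with $E_j<A^{-5/2}$ lie within $O(1/A)$ of $r_0$. Since $\eta=O(\delta_j)$, there are $O(\sqrt A)$ of them. For every other $j$ counted by $N(x)$, (24) gives
$$1\le\int_{r_j}^{r_{j-1}}\sqrt{\frac{\kappa_\epsilon}{2E(r^2)}}\,dr.$$
Sum over $j$, use (23), and let $\epsilon\downarrow0$. Together with Subsection A, this proves (11) for $x>0$.

### C. Shells Near the Origin

Here constants depend only on $s_1$ and $s_2$. Let $A\ge3$ and $t=a_j\le A/3$, and let $l$ be a parent of $j$. By (6), the sum in (21) is at most $J_1(t,a_l)$. Hence
$$(t+1)\gamma'(2t+1)\le E(t)\le J_1(t,a_l)\le\tfrac12k_1(t,t)(a_l-t)^2.$$
The left side, $k_1(t,t)$ and $k_2(t,t+1)$ all have exact order $1/(t+1)$. So $a_l-t\ge\epsilon_0$ for a constant $\epsilon_0\in(0,1]$. By (8),
$$\epsilon_0k_2(t,t+1)\le p_2(t,a_l)<p_1(t,a_{j-1})\le(a_{j-1}-t)\,k_1(t,t).$$
Thus $a_{j-1}-a_j$ is bounded below by a positive constant. It follows that $K(c)-N(x)=O(1+xA)$ for $x\le1/3$. Letting $x\downarrow0$ proves (11) for $x=0$. ∎

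## VIII. Proof of Theorem 4

Apply (3) with $P=P_{R_n}$ and $P'$ optimal. On the ball, $\Xi(\cdot;P_{R_n})=O(n)$ by Lemma 5(a). By Theorem 1, the inner shells have total mass $e^{-n\alpha_1+o(n)}$. This gives the upper bound.

For the lower bound, fix $a\in(0,a_1)$ and put $\lambda=e^{-nJ_1(a,A)}$. Let $P$ give mass $\lambda$ to the shell of radius $\sqrt{na}$ and the rest to $P_{R_n}$. For this input, $M_i(a)=J_i(a,A)$ and $M_i(A)=0$. By Lemmas 5(a) and 3,
$$\xi_n(a)-\xi_n(A_n)\to g_0(a)>0.$$
Applying (3) with $P'=P_{R_n}$ gives
$$C_s-I_s(P_{R_n})\ge I_s(P)-I_s(P_{R_n})\ge n\lambda\,(g_0(a)+o(1)).$$
Letting $a\uparrow a_1$ completes the proof. ∎

## IX. Conclusion

For fixed noise variances, amplitudes of order $\sqrt n$ and large $n$, one finite recursion describes the optimal wiretap input, and the low amplitude regime is its first step. The memory in the recursion comes from the eavesdropper and produces the integer maximization in the shell count.

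Several questions remain open. We have not shown that $K(c)$ is nondecreasing or that the critical values are isolated. We have also not obtained an explicit $n_0$ in Theorem 2, so the conjecture of [2] is not settled for every dimension.

## Appendix: Proofs of the Auxiliary Lemmas

*Proof of Lemma 2.* We drop the index $i$. Since $(z\Psi')'=1/(2\sqrt{1+4z})$, we have $-\partial_a\partial_tD=k(t,a)$. At $a=t$ the square root equals $1+2t/s$, so there $\partial_aD=0$ and $\partial_tD=1/(2(t+s))$. As $D(0,0)=0$, both $J$ and $\partial_tJ$ vanish on the diagonal. Integrating gives (6), and $k_1>k_2>0$ gives the listed consequences.

Next write $\partial_tD=1/(2s)-\vartheta$. Then $\vartheta\ge0$ solves $4(t+s)\vartheta^2+2\vartheta=a/s^2$, and hence
$$\partial_t^2D=\frac{2\vartheta^2}{1+4(t+s)\vartheta}.$$
This expression is strictly increasing in $\vartheta$ and nonincreasing in $s$. At a critical point of $D_1(\cdot,a)-D_2(\cdot,a')$ we have $\vartheta_1-\vartheta_2=\frac1{2s_1}-\frac1{2s_2}>0$. So the second derivative is positive there. ∎

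*Proof of Lemma 3.* The function $g_j$ is the maximum over $l\le j$ of
$$g_{j,l}(t)=\alpha_j-\alpha_l+D_1(t,a_j)-D_2(t,a_l)-\gamma(A).$$
We have $g_{j,j}(a_j)=-E(a_j)\le0$. For $l<j$, we have $g_{j,l}(a_j)=g_{j-1,l}(a_j)\le0$. Also $g_{j,l}'(a_j)=\gamma'(a_j)+p_2(a_j,a_l)>0$.

By Lemma 2, $g_{j,l}'$ has at most one zero, where it passes from negative to positive. So on $[0,a_j)$, either $g_{j,l}$ is negative, or it has a single zero, at which its derivative is negative. The maximum $g_j$ inherits the stated sign pattern.

At the zero $t$ of $g_j$, every $l$ attaining $V_j(t)$ has $g_{j,l}(t)=0$, and hence $g_{j,l}'(t)<0$. This gives the first part of (8). It follows that
$$\gamma'(A)\le\gamma'(t)<p_1(t,a_j)\le\frac{a_j-t}{2s_1^2}.$$
This is the second part of (8), and it forces the recursion to stop. ∎

*Proof of Lemma 4.* As in [2], we use the Bessel product formula [11, §15.41]. It gives $\mathbb E\,e^{xW_1}=\prod_k(1+x^2/j_k^2)$, where the $j_k$ are the positive zeros of the Bessel function of order $n/2-1$. Comparing Taylor coefficients gives $\sum j_k^{-2}=1/(2n)$ and $\sum j_k^{-4}=1/(2n^2(n+2))$. Moreover,
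$$\psi_n'=\sum_k\frac n{j_k^2+n^2z},\qquad(z\psi_n')'=\sum_k\frac{nj_k^2}{(j_k^2+n^2z)^2}.$$
These formulas give $0<\psi_n'\le\frac12$, $-\frac12\le\psi_n''<0$ and $(z\psi_n')'\le\frac12$. The Cauchy–Schwarz inequality gives $(z\psi_n')'\ge2\psi_n'^2$.

Bessel's equation reads $\frac{4z}n\psi_n''+4z\psi_n'^2+2\psi_n'=1$. Subtracting $4z\Psi'^2+2\Psi'=1$ gives
$$(\psi_n'-\Psi')\big(2+4z(\psi_n'+\Psi')\big)=-\frac{4z}n\psi_n''\in\Big[0,\frac{2z}n\Big].$$
The remaining bounds follow. ∎
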